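# The Coverage–Efficiency Frontier of Online Conformal Prediction with Aggregate Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar threshold with fully observed scores, online conformal prediction can keep both non-cancelling coverage violation and dynamic regret at the optimal order $T^{2/3}V^{1/3}$, where $V$ is the variation budget. We show that this compatibility fails when the threshold is linear in a feature vector and the learner receives the feedback used by adaptive conformal inference (ACI), namely the feature-weighted empirical coverage gap. Let $Q$ be $T$ times the root-mean-square coverage error of the individual rounds, and let $R$ be the dynamic pinball regret. Up to a logarithmic factor, the guarantees attainable uniformly in the dimension and batch size are exactly those with
$$R\gtrsim T^{2/3}V^{1/3},\qquad Q\gtrsim T^{5/7}V^{2/7},\qquad Q^4R^3\gtrsim T^5V^2 .$$
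The lower bound holds for all randomized algorithms, already in a Gaussian linear model. On the same instances, full feedback gives the rate $T^{2/3}V^{1/3}$ for both quantities. A momentum version of ACI attains the whole frontier, with no density floor and no correctly specified model. As a by-product, the minimax cumulative squared gradient norm in smooth stochastic convex optimization is $\widetilde\Theta(T^{1/5})$.

## 1 Introduction

Conformal prediction [1] turns a predictive model into a set that should contain the response with probability $\tau=1-\alpha$. Given a score $s(x,y)$ and a threshold function $q$, the set is
$$C(x)=\{y:s(x,y)\le q(x)\}.$$
A constant threshold can be right on average and wrong on every subpopulation. A standard remedy [2] takes $q_\theta(x)=\langle\theta,\phi(x)\rangle$ for a feature map $\phi$, and seeks a zero of
$$G(\theta)=\mathbb E\big[(\mathbf 1\{r\le q_\theta(X)\}-\tau)\,\phi(X)\big],\qquad r=s(X,Y).$$
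For group indicators, $G$ lists the coverage gaps of the groups, weighted by their probabilities. More generally, under a covariate shift with likelihood ratio $\langle u,\phi\rangle$, the coverage gap is at most $\|u\|\,\|G(\theta)\|$.

### 1.1 Prediction Set Efficiency

We measure efficiency by the pinball risk
$$\Psi(\theta)=\mathbb E\big[\tau(r-q_\theta(X))_++\alpha(q_\theta(X)-r)_+\big].$$
Up to an additive constant, $\Psi/\alpha$ equals $\mathbb E\,q_\theta(X)+\alpha^{-1}\mathbb E(r-q_\theta(X))_+$. For residual scores, this is the mean half-width plus a charge for the shortfall. Since $\nabla\Psi=G$, a minimizer of $\Psi$ has exact weighted coverage. Any conflict between coverage and efficiency therefore comes from learning.

### 1.2 Online Conformal Prediction

When the distribution changes with time, ACI [3] moves the threshold against the latest observed coverage gap. Its extensions to features [4, 5] are gradient methods for the pinball loss. Their distribution-free guarantees bound the norm of the time-averaged gap, a property called gradient equilibrium [6].

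Vaze [7] argued that such averages allow errors in different periods to cancel. He proposed to control a non-cancelling coverage violation together with dynamic regret. For scalar thresholds with observed scores and a density floor, he obtained the optimal rate $T^{2/3}V^{1/3}$ for both. Liang, Ren and Chen [8] obtained the scalar coverage rate, up to logarithms, without knowing the budget.

### 1.3 Limitations of Existing Guarantees

**Covariates and coarse feedback.** A central question of [7] is what coarser feedback and covariate dependence cost. Its covariate-dependent result, for Hölder thresholds, is an upper bound only. The history-conditional guarantees of [5] make assumptions on the quantile model. Ge and Tibshirani [9] treat features under drift, but they take the expectation before the norm, which again permits cancellation.

**Joint optimality.** These results leave open whether one algorithm can be optimal for both objectives. The trade-offs in [10, 11] come from an additional requirement on long-run coverage. We impose no such requirement.

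### 1.4 Problem Formulation and Results

Let $\phi$ take values in $\mathbb R^d$, and let $P_1,\dots,P_T$ be unknown distributions fixed in advance. In round $t$ the learner publishes $\theta_t$. This rule is applied to $B\ge1$ fresh independent draws from $P_t$, with coverage indicators $z_{t,b}$. The learner then receives the **aggregate feedback**
$$g_t=\frac1B\sum_{b=1}^B(z_{t,b}-\tau)\,\phi(X_{t,b}).$$
This is the vector used by the ACI update $\theta_{t+1}=\theta_t-\eta g_t$. It is also what a server sees when users apply the rule locally and only their weighted coverage gaps are reported. For $B=1$, it is computed from the covariate and one coverage bit.

Write $G_t$ and $\Psi_t$ for $G$ and $\Psi$ under $P_t$. The **cumulative coverage violation** and the **dynamic regret** are
$$Q(T)=\Big(T\sum_{t=1}^T\mathbb E\|G_t(\theta_t)\|^2\Big)^{1/2},\qquad R(T)=\sum_{t=1}^T\mathbb E\big[\Psi_t(\theta_t)-\min\Psi_t\big].$$
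By Cauchy–Schwarz, $Q(T)$ dominates $\sum_t\mathbb E\|G_t(\theta_t)\|$. For $\phi\equiv1$, the latter is the criterion of Model II in [7].

We determine the attainable worst-case pairs up to logarithmic factors.

| Feedback | $R(T)$ | $Q(T)$ |
|---|---|---|
| Aggregate, best regret | $T^{2/3}V^{1/3}$ | $T^{3/4}V^{1/4}$ |
| Aggregate, intermediate | $\rho$ | $(T^5V^2/\rho^3)^{1/4}$ |
| Aggregate, best coverage | $T^{5/7}V^{2/7}$ | $T^{5/7}V^{2/7}$ |
| Full, drift at most $V/T$ per round | $T^{2/3}V^{1/3}$ | $T^{2/3}V^{1/3}$ |

The first three rows are matching upper and lower bounds. The last is an upper bound on a class that contains all our hard instances.

**Relation to stochastic optimization.** The regret rate $T^{2/3}V^{1/3}$ and periodic restarting go back to Besbes, Gur and Zeevi [12]. Budgets on gradient variation appear in [13] for strongly convex losses. Without drift, $\widetilde O(\varepsilon^{-2})$ noisy gradients suffice to output one point with gradient norm $\varepsilon$ [14, 15]. Here every queried point is deployed and its gradient is charged, and we show that the complexity becomes $\varepsilon^{-5/2}$. A cost of requiring good played iterates was found earlier for games with bandit feedback [16].

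**Origins of the techniques.** The algorithm combines Nesterov's method [17] with the recursive regularization of [14, 15]. Its analysis keeps the negative gradient term in the potential, as in [18]. Restarts triggered by observed coverage errors are also used in [8].

The lower bound uses the polynomial method [19] and a random rotation, as in [20, 21]. The learner makes far more queries than a degree count can exclude. The new step is to bound the *effective* degree by the accumulated coverage error. It rests on the classical factorial decay of iterated Volterra kernels [22], and is reminiscent of Bode's constraints on feedback systems [23].

**Notation and conventions.** Norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. The variance of a vector is the trace of its covariance. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending at most on $\alpha$, and a tilde also hides powers of $\log T$. We assume $T\ge2$ and, except in Theorem 4, $1\le V\le T$.

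## 2 Stochastic Scores with Linear Thresholds

### 2.1 Assumptions

The action set is $\mathcal A=\{\theta:\|\theta\|\le D\}$, where $D$ is a sufficiently large absolute constant.

- **(A1) Density upper bound.** Under each $P_t$, the score is integrable and has a conditional density, given $X$, bounded by $1$.
- **(A2) Feature scale.** $\mathbb E\,\phi\phi^\top\preceq I$ and $\mathbb E\|\phi\|^2\le B$. Both hold if $\|\phi\|\le1$.
- **(A3) Bounded benchmark.** Each $\Psi_t$ has a minimizer $\theta_t^*$ over $\mathbb R^d$ with $\|\theta_t^*\|\le1$.
- **(A4) Variation budget.** $\sum_{t<T}\delta_t\le V$, where $\delta_t=\sup_{\theta\in\mathcal A}\|G_{t+1}(\theta)-G_t(\theta)\|$.

For $\phi\equiv1$, (A4) is the budget on distribution functions used in [7].

For a unit vector $u$, (A1) and (A2) give
$$\langle u,G_t(\theta)-G_t(\theta')\rangle\le\mathbb E\,|\langle u,\phi\rangle\langle\theta-\theta',\phi\rangle|\le\|\theta-\theta'\|.$$
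So $\Psi_t$ is convex with a $1$-Lipschitz gradient. Given the past, $g_t$ has mean $G_t(\theta_t)$ and variance at most $1$. The upper bound uses only these facts, (A3) and (A4).

### 2.2 Algorithm: Momentum ACI (M-ACI)

**Basic idea.** If a rule is held for $n$ rounds, the averaged feedback has variance $1/n$. An update passes this noise to the next rule, which then accumulates squared error of order $1$ over its own $n$ rounds. Each update thus costs a constant, however long we average. Momentum reaches accuracy $k^{-2}$ with only $O(k)$ updates.

**Parameters.** Choose $k=2^S$ with $S\ge1$, and an integer $W\in[k^4,k^5]$. For $s=0,\dots,2S$ put
$$k_s=2^{\min(s,\,2S-s)},\qquad \mu_s=k_s^{-2},\qquad\beta_s=\frac1{4k_s},\qquad n_s=4^sk_s .$$

**Initialization.** A *run* consists of stages $s=0,\dots,2S$ with outputs $\hat x_s$, starting from $\hat x_{-1}=0$. Stage $s$ uses the regularizer
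$$\Omega_s(\theta)=\begin{cases}\frac{\mu_s}2\|\theta\|^2,&s\le S,\\[2pt] \Omega_{s-1}(\theta)+\frac{\mu_s-\mu_{s-1}}2\|\theta-\hat x_{s-1}\|^2,&s>S.\end{cases}$$
Let $\Pi_s$ be the projection onto the unit ball if $s\le S$, and the identity otherwise. The stage begins with $x=\hat x_{s-1}$ and $u=\Pi_s\hat x_{s-1}$.

**Update.** Repeat the following $24k_s$ times, and then set $\hat x_s=x$.

1. Play $y=(x+\beta_su)/(1+\beta_s)$ for a *block* of $n_s$ rounds.
2. Let $\bar g$ be the average feedback of the block plus $\nabla\Omega_s(y)$.
3. Set $x\leftarrow y-\bar g/4$ and $u\leftarrow\Pi_s[(1-\beta_s)u+\beta_sy-(\beta_s/\mu_s)\bar g]$.

After stage $2S$, keep playing $\hat x_{2S}$. This is the last block of the run.

**Restarts.** Divide time into windows of $W$ rounds, and begin a new run with each window. After every round, compute the *monitor*
$$\sum_{\text{blocks of the current run}}\frac{\|\text{sum of the block's feedback so far}\|^2}{\text{number of rounds of the block so far}} .$$
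Also begin a new run if the monitor exceeds $K=C_1kS^2$, or if an update puts $x$ or $u$ outside $\mathcal A$. Here $C_1$ is a large absolute constant.

Given $g_t$, the algorithm needs $O(d)$ time per round and $O(d)$ memory.

### 2.3 Upper Bound

**Theorem 1.** *Let $T^{2/3}V^{1/3}\le\rho\le T^{5/7}V^{2/7}$. There are parameters $k\asymp\sqrt{T/\rho}$ and $W\asymp\rho/V$ such that, for all $d$ and $B$ and under (A1)–(A4), M-ACI satisfies*
$$R(T)\lesssim\rho\log T,\qquad Q(T)\lesssim\Big(\frac{T^5V^2}{\rho^3}\Big)^{1/4}\log T .$$

Section 4 contains the proof.

### 2.4 Minimax Lower Bound

**Why each update has a cost.** In high dimension, the learner can only form linear combinations of its feedback and of random directions. It applies the same combination to the signal and to the noise. Reaching the benchmark in directions of curvature $k^{-2}$ requires a filter of degree about $k$. Every such causal filter passes noise of total energy $\gtrsim k$ into the directions of curvature $1$, where it appears as coverage error.

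**Theorem 2 (Minimax lower bound).** *Take any randomized algorithm with aggregate feedback. Let $Q$ and $R$ be the suprema of $Q(T)$ and $R(T)$ over all $d$, $B$ and instances satisfying (A1)–(A4). Then*
$$R\gtrsim T^{2/3}V^{1/3},\qquad Q\gtrsim T^{5/7}V^{2/7},\qquad Q^4R^3\gtrsim T^5V^2 .$$
*This remains true if the suprema are restricted to Gaussian linear models with $\delta_t\le V/T$ for every $t$, and with $d$ and $B$ polynomial in $T$.*

Section 5 contains the proof. Conversely, Theorem 1 with $\rho\asymp\min(R,T^{5/7}V^{2/7})$ attains, within a factor $O(\log T)$, any pair that satisfies the three inequalities.

**Remark 1 (A density floor does not help).** In the hard instances, the conditional quantile is exactly linear. The conditional density is bounded below within distance $1$ of it. The difficulty comes from the unknown, ill-conditioned covariance of the features.

**Remark 2 (Side information).** The proof is unchanged if the learner is also told every score, every threshold value and every coverage bit. The essential restriction is that the features reach the learner only through $g_t$.

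### 2.5 Full Feedback and the Stationary Case

The next result shows that the trade-off is caused by the feedback.

**Theorem 3.** *Assume (A1)–(A3) and $\delta_t\le V/T$ for all $t$. If all pairs $(\phi(X_{t,b}),r_{t,b})$ are revealed after round $t$, some algorithm has $Q(T),R(T)=\widetilde O(T^{2/3}V^{1/3})$.*

The same arguments determine a basic rate in stochastic optimization.

**Theorem 4.** *Consider convex functions $f$ in arbitrary dimension with a $1$-Lipschitz gradient and a minimizer in the unit ball. Let an oracle return unbiased gradients of variance at most $1$ at the queries $\theta_1,\dots,\theta_T$. Then*
$$T^{1/5}\lesssim\inf_{\text{algorithms}}\ \sup_{f,\ \text{oracle}}\ \sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\lesssim T^{1/5}\log^2T .$$

Both theorems are proved in Section 6.

## 3 Conclusions

With covariate-dependent thresholds and aggregate feedback, non-cancelling coverage is polynomially harder than with full feedback. It also competes with efficiency, along the curve $Q^4R^3\asymp T^5V^2$, and M-ACI attains this curve up to a logarithmic factor.

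Three questions remain open. First, the lower bound concerns the root-mean-square criterion; for $\sum_t\mathbb E\|G_t(\theta_t)\|$ we prove only the upper bounds. Second, it needs $d$ and $B$ to grow with $T$, so faster rates may hold for $B=1$. Third, M-ACI is tuned with knowledge of $V$.

## 4 Proof of Theorem 1

We analyze one run under small drift, count the restarts, and then bound both costs in each window. Put
$$\varepsilon=k^{-2},\qquad a_s=4^{-s},\qquad\varepsilon_s=2^{-s}/k_s=\max(a_s,\varepsilon).$$
Then $1/n_s=k_s\varepsilon_s^2=a_s/k_s$, and stage $s$ lasts $24/\varepsilon_s^2$ rounds. A run has $O(k)$ blocks.

### 4.1 Step 1: One Update

Let $f$ be one of the $\Psi_t$, with minimum $f^*$. The function $f_s=f+\Omega_s$ is $\mu_s$-strongly convex and $2$-smooth. Let $x_s^*$ be its minimizer and $f_s^*$ its minimum. For $s\le S$, comparison with the minimizer in (A3) gives
$$\|x_s^*\|\le1,\qquad 0\le f_s^*-f^*\le a_s/2. \tag{1}$$
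In stage $s$ define the potential
$$\Phi=f_s(x)-f_s^*+\tfrac{\mu_s}2\|u-x_s^*\|^2 .$$
We drop the index $s$ from $\mu$, $\beta$ and $x^*$ within a stage.

**Lemma 5.** *Let $e=\bar g-\nabla f_s(y)$ and $p=(1-\beta)u+\beta y$. The potential after the update satisfies*
$$\Phi^+\le(1-\beta)\Phi-\tfrac18\|\nabla f_s(y)\|^2+\tfrac18\|e\|^2-\beta\langle e,p-x^*\rangle. \tag{2}$$
*The points $x,u,y,p$ lie within $\sqrt{2\Phi/\mu}$ of $x^*$, and $f_s(y)-f_s^*\le3\Phi$. Between stages,*
$$\Phi_0^{\rm start}\le1,\qquad\Phi_{s+1}^{\rm start}\le2\Phi_s^{\rm end}+a_s. \tag{3}$$

*Proof.* Write $g=\nabla f_s(y)$. Smoothness gives
$$f_s(x^+)\le f_s(y)-\tfrac14\langle g,\bar g\rangle+\tfrac1{16}\|\bar g\|^2 .$$
By (1), $\Pi_s$ does not increase distances to $x^*$. Since $\beta^2/\mu=1/16$,
$$\tfrac\mu2\|u^+-x^*\|^2\le(1-\beta)\tfrac\mu2\|u-x^*\|^2+\beta\tfrac\mu2\|y-x^*\|^2-\beta\langle\bar g,p-x^*\rangle+\tfrac1{32}\|\bar g\|^2 .$$
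We have $\beta(p-x^*)=\beta(y-x^*)+(1-\beta)(y-x)$. Strong convexity therefore gives
$$-\beta\langle g,p-x^*\rangle\le\beta\big(f_s^*-f_s(y)-\tfrac\mu2\|y-x^*\|^2\big)+(1-\beta)\big(f_s(x)-f_s(y)\big).$$
Add the three inequalities and use $-\frac14\langle g,\bar g\rangle+\frac18\|\bar g\|^2=\frac18(\|e\|^2-\|g\|^2)$. This proves (2).

Strong convexity also gives $\|x-x^*\|^2+\|u-x^*\|^2\le2\Phi/\mu$, and $y,p$ are convex combinations of $x,u$. Moreover $\|y-x\|^2\le\beta^2\|u-x\|^2\le\Phi/4$ and $\|\nabla f_s(x)\|^2\le4\Phi$. Smoothness then yields $f_s(y)-f_s^*\le\Phi+\Phi+\Phi/4$.

Finally, $\Phi_s^{\rm start}\le2(f_s(\hat x_{s-1})-f_s^*)$, which is at most $1$ for $s=0$. For $s<S$, (3) follows from $f_{s+1}\le f_s$ and (1). For $s\ge S$, it follows because $f_{s+1}\ge f_s$ with equality at $\hat x_s$. ∎

### 4.2 Step 2: A Run Under Small Drift

Call a run *faithful to $f$* if it is never restarted and each block has the following property. Given the history before the block, its feedback vectors are independent, have variance at most $1$, and have means within $\varepsilon$ of the gradient of $f$ at the point played.

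**Lemma 6.** *In a run faithful to $f$:*

1. *the sum of $\mathbb E\|\nabla f(\theta_t)\|^2$ over the rounds of stages $0,\dots,2S$ is $O(k)$;*
2. *$\mathbb E\|\nabla f(\hat x_{2S})\|^2\lesssim S^2\varepsilon^2$;*
3. *the largest norm of any iterate $x$ or $u$ has expectation $O(1)$.*

*The constants do not depend on $D$ or $C_1$.*

*Proof.* In (2), the conditional mean of $e$ has norm at most $\varepsilon$, and its conditional second moment is at most $\varepsilon^2+1/n_s$. Using $\varepsilon\sqrt{2\Phi/\mu}\le\Phi/2+\varepsilon^2/\mu$, we get
$$\mathbb E[\Phi^+\mid\text{past}]\le\Big(1-\frac1{8k_s}\Big)\Phi-\frac18\|\nabla f_s(y)\|^2+\frac{a_s}{2k_s}. \tag{4}$$
Suppose $\mathbb E\Phi_s^{\rm start}\le80a_s$. Then $\mathbb E\Phi\le80a_s$ throughout the stage, and $\mathbb E\Phi_s^{\rm end}\le(80e^{-3}+4)a_s\le8a_s$. By (3), $\mathbb E\Phi_{s+1}^{\rm start}\le68a_{s+1}$. So the supposition holds for every $s$. Summing (4) over the updates $j$ of the stage gives
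$$\sum_j\mathbb E\|\nabla f_s(y_j)\|^2\lesssim a_s. \tag{5}$$

By Lemma 5, each iterate of stage $s$ is within $O(\varepsilon_s/\mu_s)$ of $x_s^*$ in $L^2$. For $s\le S$, this gives $\|\nabla\Omega_s(y)\|_{L^2}\lesssim\varepsilon_s$.

For $s>S$, each iterate is within $O(\varepsilon/\mu_s)$ of the starting point $\hat x_{s-1}$ in $L^2$. These radii decrease geometrically, so $\|y-\hat x_{i-1}\|_{L^2}\lesssim\varepsilon/\mu_i$ for $S<i\le s$, and $\|y\|_{L^2}\lesssim1$. Hence
$$\nabla\Omega_s(y)=\varepsilon y+\sum_{i=S+1}^s(\mu_i-\mu_{i-1})(y-\hat x_{i-1})$$
has $L^2$ norm $O(S\varepsilon)$. The same holds at $\hat x_{2S}$.

Stage $s$ therefore contributes $O(n_sa_s+S^2)=O(k_s+S^2)$ to the sum in part 1. The total is $O(k+S^3)=O(k)$. Part 2 follows from $\mathbb E\|\nabla f_{2S}(\hat x_{2S})\|^2\le4\,\mathbb E\Phi_{2S}^{\rm end}\lesssim\varepsilon^2$.

For part 3, first let $s\le S$. Then $\|u\|\le1$, so an update increases $\max(\|x\|,1)$ by at most $\|\bar g\|/4$. By (5), the bound on $e$ and Cauchy–Schwarz,
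$$\mathbb E\sum_j\|\bar g_j\|\lesssim\sqrt{k_sa_s}=2^{-s/2},$$
which is summable.

For $s>S$, (4) shows that $\Phi_j+(24k_s-j)a_s/(2k_s)$ is a nonnegative supermartingale. Its maximal inequality gives $\mathbb P(\max_j\Phi_j\ge b)\le92a_s/b$ for all $b>0$. Thus $\mathbb E\max_j\sqrt{\Phi_j/\mu_s}\lesssim4^{S-s}$. By Lemma 5, the expected largest displacement from $\hat x_{s-1}$ in stage $s$ is $O(4^{S-s})$, which is also summable. ∎

### 4.3 Step 3: Counting Restarts

Fix a window, and let $v$ be the sum of the $\delta_t$ between its consecutive rounds. For a block, let $M_j$ be the sum of its first $j$ centered feedback vectors. Doob's inequality on dyadic ranges of $j$ gives, conditionally on the history before the block,
$$\mathbb E\,Y\lesssim\log(2W)\lesssim S,\qquad Y:=\max_{j\le W}\|M_j\|^2/j. \tag{6}$$

**Lemma 7.** *The expected number of runs in the window is at most $2(1+v/\varepsilon)$.*

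*Proof.* Greedily split the window into at most $1+v/\varepsilon$ intervals, each with internal variation at most $\varepsilon$. Condition on a run starting at time $t_0$ in one such interval $I$, and put $f=\Psi_{t_0}$.

Define a virtual run that never restarts. It receives feedback from $P_t$ when $t\in I$ and its point is in $\mathcal A$. Otherwise it receives the exact gradient of $f$. This run is faithful to $f$, and it agrees with the real run until that run or $I$ ends.

During its first $W$ rounds, its monitor is at most
$$4\sum_{\text{first }W\text{ rounds}}\big(\|\nabla f(\theta_t)\|^2+\varepsilon^2\big)+2\sum_{\text{blocks}}Y .$$
By Lemma 6, (6) and $W\varepsilon^2\le k$, this has expectation $O(kS^2)$. By Markov's inequality and part 3 of Lemma 6, we can choose $C_1$ and $D$ so that each restart condition has probability at most $1/4$.

A run that starts in $I$ is thus followed by another run starting in $I$ with conditional probability at most $1/2$. In expectation, at most two runs start in $I$. ∎

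### 4.4 Step 4: Coverage in a Window

**Lemma 8.** *Over the window, $\sum_t\mathbb E\|G_t(\theta_t)\|^2\lesssim kS^2(1+v/\varepsilon)$.*

*Proof.* Remove the last round of each run. This costs $O(1)$ per run, since $\|G_t\|\le D+1$ on $\mathcal A$. After every remaining round, the monitor is at most $K$.

Consider a block with $n\ge1$ remaining rounds and internal variation $v'$. Let $G^{(1)},\dots,G^{(n)}$ be the true gradients in these rounds, and $\bar\Sigma_j$ their partial sums. Summation by parts and $\|G^{(n)}-\bar\Sigma_n/n\|\le v'$ give
$$\sum_{j\le n}\|G^{(j)}\|^2=\langle\bar\Sigma_n,G^{(n)}\rangle-\sum_{j<n}\langle\bar\Sigma_j,G^{(j+1)}-G^{(j)}\rangle\le\frac{\|\bar\Sigma_n\|^2}n+2v'\max_j\|\bar\Sigma_j\| .$$

The observed sums $\Sigma_j=\bar\Sigma_j+M_j$ satisfy $\|\Sigma_j\|\le\sqrt{KW}$. Let $M^*$ be the largest norm of a partial sum of the centered feedback over the whole window. Then $\|M_j\|\le2M^*$, and $\mathbb EM^*\le2\sqrt W$ by Doob's inequality. The block costs at most
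$$2\|\Sigma_n\|^2/n+2Y+2v'\big(\sqrt{KW}+2M^*\big).$$

The first terms add up to at most $2K$ in each run, and the $v'$ add up to at most $v$ in the window. By (6) and Lemma 7, the expected total is $O\big(K(1+v/\varepsilon)+v\sqrt{KW}\big)$. Finally, $\sqrt{KW}\lesssim Sk^3=Sk/\varepsilon$. ∎

### 4.5 Step 5: Regret in a Window

**Lemma 9.** *The expected regret in the window is $O(SW(\varepsilon+v))$.*

*Proof.* **Case $v>1/k$.** By convexity, the regret of a round is at most $(D+1)\|G_t(\theta_t)\|$. Lemma 8 and Cauchy–Schwarz bound the expected total by $O(S\sqrt{Wk^3v})$. This is $O(SWv)$, because $k^3\le W/k\le Wv$.

**Case $v\le1/k$.** Condition on a run starting at $t_0$, and put $f=\Psi_{t_0}$. The gradients of $f$ and $\Psi_t$ differ by at most $v$ on $\mathcal A$. So the regret of round $t$ is at most $f(\theta_t)-f^*+O(v)$.

Extend the run virtually: ignore the monitor, supply exact gradients of $f$ after the window ends, and stop if an iterate leaves $\mathcal A$. In update $j$ of stage $s$, write $e_j=b_j+\xi_j$. Here $\|b_j\|\le v$, and $\xi_j$ is conditionally centered with variance at most $1/n_s$. Set $\xi_j=0$ after stopping.

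Before stopping, $\|p_j-x_s^*\|\lesssim1$. For $s\le S$ this follows from (1). For $s>S$, the point $x_s^*$ is the image of a point of $\mathcal A$ under a proximal map of $f$. That map is nonexpansive and fixes the minimizers of $f$.

Since $v^2/4\le\beta v$, inequality (2) gives
$$\Phi_{j+1}\le(1-\beta)\Phi_j+O(\beta v)+\tfrac14\|\xi_j\|^2-\beta\langle\xi_j,p_j-x^*\rangle .$$
Unrolling and summing by parts, $\Phi_j\le(1-\beta)^j\Phi_s^{\rm start}+O(v)+E_s$, where
$$E_s=\tfrac14\sum_j\|\xi_j\|^2+2\beta\max_j\Big|\sum_{i<j}\langle\xi_i,p_i-x^*\rangle\Big| .$$
By Doob's inequality, $\mathbb EE_s\lesssim k_s/n_s+\beta\sqrt{k_s/n_s}\lesssim\varepsilon_s$.

Now use (3), $2(1-\beta)^{24k_s}\le1/8$ and $\varepsilon_i\le4^{s-i}\varepsilon_s$. Throughout stage $s$,
$$\Phi\lesssim v+Z_s,\qquad Z_s:=\sum_{i\le s}8^{i-s}(E_i+\varepsilon_i),\qquad\mathbb EZ_s\lesssim\varepsilon_s .$$

Lemma 5 gives $f(y)-f^*\le3\Phi+f_s^*-f^*$. For $s\le S$, this is $O(v+Z_s)$ by (1). For $s>S$, we have $f_s^*\le f_s(\hat x_{s-1})\le f_{s-1}^*+\Phi_{s-1}^{\rm end}$. So every point played after stage $S$, including $\hat x_{2S}$, has gap $O(Sv+\sum_{i\ge S}Z_i)$.

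If the real run lasts $L$ rounds, its regret is therefore $O(SvL+Z)$, where
$$Z=\sum_{s\le S}Z_s/\varepsilon_s^2+W\sum_{i\ge S}Z_i .$$
The conditional mean of $Z$ is $O(1/\varepsilon+SW\varepsilon)=O(SW\varepsilon)$, since $W\ge\varepsilon^{-2}$. The lengths $L$ add up to at most $W$, and Lemma 7 completes the proof. ∎

### 4.6 Step 6: Bounding $Q(T)$ and $R(T)$

Summing Lemmas 8 and 9 over at most $T/W+1$ windows gives
$$\frac{Q(T)^2}T\lesssim kS^2\Big(\frac TW+1+k^2V\Big),\qquad R(T)\lesssim S\Big(\frac{T+W}{k^2}+WV\Big).$$
Let $k$ be the smallest power of two that is at least $\max(2,\sqrt{T/\rho})$. The range of $\rho$ says that $(T/\rho)^2\le\rho/V\le(T/\rho)^{5/2}$. So we can choose $W\in[k^4,k^5]$ with $W\asymp\rho/V$. Then
$$R(T)\lesssim S\rho,\qquad Q(T)^2\lesssim S^2\,TV\,(T/\rho)^{3/2}.$$
Since $S\lesssim\log T$, Theorem 1 follows. ∎

## 5 Proof of Theorem 2

We construct the instances, show that every algorithm acts on them as a causal linear filter, and bound what such a filter can do.

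### 5.1 Step 1: The Hard Instances

Fix an integer $W\in[1,T]$ and one of two spectra.

- **(S1)** For an integer $k\ge1$, let $m=4k$ and $\lambda_i=\sin^2(\pi i/2m)$ for $i=1,\dots,m$. Then $\lambda_m=1$ and $(i/m)^2\le\lambda_i\le(\pi i/2m)^2$.
- **(S2)** Let $m=1$ and $\lambda_1=\lambda\in[1/T,1]$.

Split $\mathbb R^d$ into orthogonal subspaces $\mathcal E_1,\dots,\mathcal E_m$ with projections $\pi_i$. Their dimensions are $d_i=d_0$ for $i<m$ and $d_m=md_0$, where $d_0$ is a large constant multiple of $m^2T^4$. Put $A=\sum_i\lambda_i\pi_i$ and $B=\lceil\operatorname{tr}A\rceil$. Then $B\le3\lambda_md_m$.

Let $\gamma$ be the standard normal density and $\kappa$ its $\tau$-quantile. In round $t$,
$$\phi(X)=X\sim N(0,A),\qquad r=\langle\theta_t^*,X\rangle+Z-\kappa,$$
with $Z\sim N(0,1)$ independent of $X$.

Form $\lfloor T/W\rfloor$ consecutive windows of length $W$. If $t$ is the $j$-th round of window $\ell$, set
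$$h(t)=\frac{\min(j,W+1-j)}W,\qquad\theta_t^*=c_0\,h(t)\sum_{i=1}^mi^{-3}v_{\ell,i}.$$
Here $(v_{\ell,i})_\ell$ is an orthonormal family in $\mathcal E_i$, and $c_0>0$ is a small constant. In the leftover rounds, $h(t)=0$ and $\theta_t^*=0$. Assumptions (A1)–(A3) hold. Each window contributes at least $W/12$ to $\sum_th(t)^2$, so this sum is at least $T/24$.

Gaussian integration by parts gives, for $u=\theta-\theta_t^*$,
$$G_t(\theta)=w(\langle u,Au\rangle)\,Au,\qquad w(a)=\frac{\gamma(\kappa/\sqrt{1+a})}{\sqrt{1+a}} .$$
Both $w$ and $|w'|$ are at most $1$. The derivative of $G_t$ with respect to $\theta_t^*$ in a direction $\Delta$ thus has norm at most $(1+2\|u\|^2)\|A\Delta\|$. Hence
$$\delta_t\lesssim\|A(\theta_{t+1}^*-\theta_t^*)\|\le\frac{2c_0}W\Big(\sum_ii^{-6}\lambda_i^2\Big)^{1/2}.$$
For small enough $c_0$,
$$\delta_t\le\frac1{k^2W}\ \text{ under (S1)},\qquad\delta_t\le\frac\lambda W\ \text{ under (S2)}. \tag{7}$$

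For the played point, let $w_t$ be the value of $w$ above, and put $e_t=w_t(\theta_t-\theta_t^*)$. Then
$$G_t(\theta_t)=Ae_t,\qquad w_t^2+\langle e_t,Ae_t\rangle\ge\gamma(\kappa)^2,\qquad\Psi_t(\theta_t)-\min\Psi_t\ge\tfrac12\langle e_t,Ae_t\rangle. \tag{8}$$
The second relation is $w(a)^2(1+a)\ge\gamma(\kappa)^2$. For the third, view $\Psi_t$ as a function of $A^{1/2}\theta$. It is convex and $1$-smooth, and its gradient at the played point is $A^{1/2}e_t$.

The learner faces this instance rotated by a Haar-distributed orthogonal matrix $U$. We keep the unrotated coordinates: the learner publishes $U\theta_t$ and receives $Ug_t$. Rotation preserves the assumptions and both costs.

### 5.2 Step 2: Reduction to a Span

**Lemma 10.** *The interaction can be realized with standard Gaussian vectors $\zeta_t$, each independent of everything generated before it, such that*
$$\theta_t\in\operatorname{span}(g_1,\dots,g_{t-1},\zeta_1,\dots,\zeta_t).$$

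*Proof.* We reveal $U$ gradually, maintaining a subspace $\mathcal L$ on which it is known. Conditionally on everything generated so far, $U$ is uniform among the orthogonal maps with those values on $\mathcal L$. This remains true when we evaluate $U$ or $U^\top$ at a vector determined by the past and independent randomness.

In round $t$, draw $\zeta_t$ after the learner chooses its point. If that point lies in $U\mathcal L$, then $\theta_t\in\mathcal L$. Otherwise, let $\omega$ be the unit direction of its component orthogonal to $U\mathcal L$. Then $U^\top\omega$ is uniform on the unit sphere of $\mathcal L^\perp$. Realize it as the normalized projection of $\zeta_t$ onto $\mathcal L^\perp$, and add it to $\mathcal L$.

Now draw the unrotated batch, compute $g_t$, reveal $Ug_t$, and add $g_t$ to $\mathcal L$. Since $d>2T$, the construction can be continued to the end. ∎

The conditioning includes the unrotated batches, which justifies Remark 2.

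### 5.3 Step 3: Signal and Noise Pass Through the Same Filter

Let $\xi_t=g_t-Ae_t$. Write $X_{t,b}=A^{1/2}\Gamma_b$ with $\Gamma_b$ standard Gaussian. Let $p_t$ be a unit vector parallel to $A^{1/2}(\theta_t-\theta_t^*)$, chosen arbitrarily if that vector is zero.

The coverage bits depend on $\Gamma_b$ only through $\langle p_t,\Gamma_b\rangle$. Given these components and the $Z$'s, the part of $\sum_b(z_{t,b}-\tau)\Gamma_b$ orthogonal to $p_t$ is centered Gaussian. Its covariance is $B\sigma_t^2(I-p_tp_t^\top)$, where
$$\sigma_t^2=\frac1B\sum_b(z_{t,b}-\tau)^2\in[\min(\alpha,\tau)^2,1].$$
Adding and subtracting an independent Gaussian along $p_t$, we obtain
$$\xi_t=\sigma_tB^{-1/2}A^{1/2}(\chi_t+\nu_tp_t),\qquad\mathbb E\nu_t^2\lesssim1. \tag{9}$$
Here $\chi_t$ is standard Gaussian and independent of the past. So all the vectors $\zeta_t$ and $\chi_t$ are independent standard Gaussians.

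For each $i$, consider the at most $3T$ vectors
$$v_{\ell,i},\qquad\pi_i\zeta_t/\sqrt{d_i},\qquad\pi_i(\chi_t+\nu_tp_t)/\sqrt{d_i}.$$
Each entry of their Gram matrix differs from that of the identity by $O(d_0^{-1/2})$ in mean absolute value. There are at most $9mT^2$ entries in all. By the choice of $d_0$ and Markov's inequality, the absolute deviations sum to at most $1/2$ with probability at least $1/2$. Call this event $\mathcal G$. On $\mathcal G$, all $m$ Gram matrices are $\succeq I/2$.

Fix an outcome in $\mathcal G$. By Lemma 10, there are $T\times T$ matrices $H$ and $H'$, with $H$ strictly lower triangular, such that
$$e_t=-\sum_{s<t}H_{ts}(Ae_s+\xi_s)+\sum_{s\le t}H'_{ts}\zeta_s-w_t\theta_t^* .$$
These matrices may depend on the outcome in any way, since the argument that follows is deterministic.

Let $h_\ell\in\mathbb R^T$ have entries $w_th(t)$ on window $\ell$ and zero elsewhere. Let $\mathbf e_i,\boldsymbol\xi_i,\boldsymbol\zeta_i$ be the matrices with rows $\pi_ie_t,\pi_i\xi_t,\pi_i\zeta_t$. Projecting onto $\mathcal E_i$ and solving gives
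$$\mathbf e_i=(I+\lambda_iH)^{-1}\Big(-H\boldsymbol\xi_i+H'\boldsymbol\zeta_i-c_0i^{-3}\sum_\ell h_\ell v_{\ell,i}^\top\Big).$$

Apply the Gram bound to each row. Keeping only the coefficients of the $v_{\ell,i}$ gives
$$\sum_t\|e_t\|^2\gtrsim\sum_\ell\sum_ii^{-6}\,\|(I+\lambda_iH)^{-1}h_\ell\|^2. \tag{10}$$
Now take $i=m$ and keep only the coefficients of the noise. By (9) and $\sigma_t^2\lambda_md_m/B\gtrsim1$,
$$\sum_t\|Ae_t\|^2\gtrsim\|N\|_F^2,\qquad N:=\lambda_mH(I+\lambda_mH)^{-1}. \tag{11}$$

### 5.4 Step 4: A Filter with Little Noise Has Low Degree

This step uses the spectrum (S1).

**Lemma 11.** *There are numbers $c_i$ with $|c_i|\le512\,i^{-4}$ such that $P(0)=\sum_{i=1}^mc_iP(\lambda_i)$ for every polynomial $P$ of degree at most $k$.*

*Proof.* The Jackson kernel
$$J(\omega)=\Big(\frac{\sin(k\omega/2)}{k\sin(\omega/2)}\Big)^4$$
is an even trigonometric polynomial of degree $2k-2$ with $J(0)=1$. So $F(\omega)=J(\omega)P(\sin^2(\omega/2))$ has degree less than $m$. Summing each frequency separately shows that
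$$\sum_{i=-m+1}^m(-1)^iF(\pi i/m)=0.$$
Solve for $F(0)=P(0)$ and merge the terms $\pm i$. Since $\sin(\pi i/2m)\ge i/m$ for $1\le i\le m$, we have $J(\pi i/m)\le(4/i)^4$. ∎

**Lemma 12.** *Let $H$ be strictly lower triangular and $N=H(I+H)^{-1}$. If $\|N\|_F^2\le k/12$, then every vector $h$ satisfies*
$$\|h\|^2\lesssim\sum_{i=1}^mi^{-6}\,\|(I+\lambda_iH)^{-1}h\|^2 .$$
*The constant does not depend on the size of $H$.*

*Proof.* The matrix $N$ is strictly lower triangular. Let $b_t$ be the squared norm of its $t$-th row. For any vector $x$, Cauchy–Schwarz gives
$$(N^jx)_t^2\le b_t\sum_{s<t}(N^{j-1}x)_s^2.$$
Iterating,
$$\|N^jx\|^2\le\|x\|^2\sum_{t_1<\dots<t_j}b_{t_1}\cdots b_{t_j}\le\frac{\|N\|_F^{2j}}{j!}\|x\|^2 .$$
For $j>k$, the bound $j!\ge(j/3)^j$ makes the right side at most $4^{-j}\|x\|^2$.

Put $y(\lambda)=(I+\lambda H)^{-1}h$. Since $I+\lambda H=(I+H)(I-(1-\lambda)N)$,
$$y(\lambda)=\sum_{j\ge0}(1-\lambda)^jN^jy(1).$$
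Truncating at $j=k$ gives a vector polynomial of degree at most $k$. It differs from $y$ by at most $2^{-k}\|y(1)\|$ on $[0,1]$. Apply Lemma 11 to this polynomial and use $y(0)=h$:
$$\|h\|\le\sum_i|c_i|\,\|y(\lambda_i)\|+\Big(1+\sum_i|c_i|\Big)2^{-k}\|y(1)\|\lesssim\sum_ii^{-4}\|y(\lambda_i)\| .$$
The last step uses $\lambda_m=1$ and $2^{-k}\lesssim m^{-4}$. Cauchy–Schwarz finishes the proof. ∎

### 5.5 Step 5: Summing Over Windows

Let $H_\ell$ and $N_\ell$ be the principal submatrices of $H$ and $N$ on window $\ell$. For lower triangular matrices, restriction to an interval of indices respects products and inverses. Hence $N_\ell=\lambda_mH_\ell(I+\lambda_mH_\ell)^{-1}$. Likewise, the entries of $(I+\lambda_iH)^{-1}h_\ell$ in the window are obtained by applying $(I+\lambda_iH_\ell)^{-1}$ to the restriction of $h_\ell$. We also have $\sum_\ell\|N_\ell\|_F^2\le\|N\|_F^2$ and $\|h_\ell\|^2\le W$.

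The second relation in (8), together with $A\preceq I$ and $\sum_th(t)^2\ge T/24$, gives
$$T\lesssim\sum_\ell\|h_\ell\|^2+\sum_t\|e_t\|^2. \tag{12}$$

**Spectrum (S1).** In each window, either Lemma 12 applies, or $\|h_\ell\|^2\le W\le12W\|N_\ell\|_F^2/k$. So (10)–(12) give, on $\mathcal G$,
$$T\lesssim\sum_t\|e_t\|^2+\frac Wk\sum_t\|Ae_t\|^2 .$$
Since $\lambda_1\ge m^{-2}$, we have both $\|e_t\|^2\le m^2\langle e_t,Ae_t\rangle$ and $\|e_t\|^2\le m^4\|Ae_t\|^2$.

Take expectations, using $\mathbb P(\mathcal G)\ge1/2$ and (8). An average over $U$ is at most the worst case. Whenever the instances meet the budget, we obtain
$$T\lesssim k^2R+\frac Wk\cdot\frac{Q^2}T,\qquad T\lesssim\Big(k^4+\frac Wk\Big)\frac{Q^2}T. \tag{13}$$

**Spectrum (S2).** The identity $I=(I+\lambda H_\ell)^{-1}+N_\ell$ gives
$$\|h_\ell\|^2\le2\|(I+\lambda H)^{-1}h_\ell\|^2+2W\|N_\ell\|_F^2.$$
By (10)–(12), $T\lesssim\sum_t\|e_t\|^2+W\sum_t\|Ae_t\|^2$ on $\mathcal G$. Since $A=\lambda I$, taking expectations and using (8) yields
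$$T\lesssim(1/\lambda+W\lambda)\,R. \tag{14}$$

### 5.6 Step 6: Matching the Variation Budget

Let $\delta=V/T\in[1/T,1]$. Each choice below has $W\le T$, and satisfies $\delta_t\le\delta$ by (7).

**Bound for $R$.** Take (S2) with $\lambda=\delta^{1/3}$ and $W=\lceil\delta^{-2/3}\rceil$. Then (14) gives $R\gtrsim T\delta^{1/3}$.

**Bound for $Q$.** Take (S1) with $k=\lceil\delta^{-1/7}\rceil$ and $W=\lceil1/(k^2\delta)\rceil\le k^5$. The second part of (13) gives $Q\gtrsim T/k^2\gtrsim T\delta^{2/7}$.

**The trade-off.** Let $C_2$ be the constant in the first part of (13). If $R>T/(2C_2)$, the bound for $Q$ already gives $Q^4R^3\gtrsim T^7\delta^{8/7}\ge T^7\delta^2$.

Otherwise, take (S1) with $k=\lfloor\sqrt{T/(2C_2R)}\rfloor\ge1$ and $W=\lceil1/(k^2\delta)\rceil$. The bound for $R$ implies $k^2\delta\lesssim1$, so $W\lesssim1/(k^2\delta)$. Since $C_2k^2R\le T/2$, the first part of (13) gives
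$$Q^2\gtrsim T^2k^3\delta\gtrsim T^2\delta\,(T/R)^{3/2}.$$
In both cases, $Q^4R^3\gtrsim T^7\delta^2=T^5V^2$. ∎

## 6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* From a stored batch, the learner can compute the feedback at any point without playing it. Put $\delta=V/T$ and $L=\lceil\log_2T\rceil$. Let $n(S)\lesssim Sk^4$ be $k^4$ plus the total length of stages $0,\dots,2S$.

In round $t$, take the largest $S\ge1$ with
$$L\,n(S)\le\min(t-1,\ \varepsilon/\delta),\qquad\varepsilon=4^{-S}.$$
If there is none, play $0$. Otherwise, split the last $L\,n(S)$ batches into $L$ equal groups. On $\mathcal A$, each batch has bias at most $\varepsilon$ relative to $G_t$.

In each group, simulate the stages of a run without the monitor. If an iterate leaves $\mathcal A$, replace the output by $0$. Estimate $G_t$ at the output from the group's last $k^4$ batches. Play the output whose estimate has the smallest norm.

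Until it leaves $\mathcal A$, each simulation agrees with a run faithful to $\Psi_t$. By Lemma 6 and Markov's inequality, each group independently yields $\|G_t\|\lesssim S\varepsilon$ with probability at least $1/2$. Each estimate has mean squared error at most $2\varepsilon^2$. Hence
$$\mathbb E\|G_t(\theta_t)\|^2\lesssim(S^2+L)\varepsilon^2+2^{-L}.$$

Maximality of $S$ makes this $\widetilde O(1/t+\delta^{2/3})$. The same bound holds when no $S$ exists, since then $t\lesssim L$ or $\delta\gtrsim1/L$. Summing over $t$ gives $Q(T)=\widetilde O(T\delta^{1/3})$. By convexity, $R(T)\le(D+1)Q(T)$. ∎

*Proof of Theorem 4.* For the upper bound, let $k\ge2$ be the smallest power of two with $k^5\ge T$, and let $W=k^5$. Lemma 8 uses only the properties assumed in Theorem 4. With $v=0$, it gives the bound $O(kS^2)=O(T^{1/5}\log^2T)$.

For the lower bound, use the construction of Section 5 with $\alpha=1/2$, spectrum (S1), $W=T$ and $h\equiv1$. The function $f=\Psi_t$ then does not depend on $t$, and $g_t$ is an admissible oracle. Steps 2–5 do not require the queries to lie in $\mathcal A$. The second part of (13) shows that, in the worst case,
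$$\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\gtrsim\frac T{k^4+T/k}.$$
Taking $k=\lceil T^{1/5}\rceil$ completes the proof. ∎
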